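\documentclass[11pt]{article}
\usepackage[margin=1in,a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{On the existence of optimal equidistant codes\\ and of block designs with nearly linear index}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider $n=qk$ words of length $d$ over $q$ symbols, where $q,k\ge2$. We show that for
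\[
d\ge Cn\log^{10}n,
\]
with $C$ independent of the alphabet, the words can be made equidistant at the Plotkin bound if and only if this bound is an integer, and an even one when $q=2$. We also show that a $2$-$(n,k,\lambda)$ design, with repeated blocks allowed, exists whenever $n\ge2k$, the divisibility conditions hold, and $\lambda\ge Ck\log^{10}k$. No bound on $\lambda$ that is uniform in $n$ can have a smaller exponent of $k$. The words are drawn one at a time by a random process that cancels its own errors exactly. A matrix concentration inequality shows that the coordinates still behave almost as if they were independent.
\end{abstract}

\section{Introduction}

Take $n=qk$ words of length $d$ over $q$ symbols, where $q,k\ge 2$. By the Plotkin bound, their minimum Hamming distance is at most
\begin{equation}\label{eq:D}
D=d\cdot\frac{n-k}{n-1}.
\end{equation}
Equality holds exactly when the words are equidistant and each coordinate contains every symbol $k$ times. We call such a code \emph{optimal}. In Theorem~\ref{thm:q} we prove that, with an absolute constant $C$ and for all $d\ge Cn\log^{10}n$,
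\[
\text{an optimal code exists}\iff D\in\Z,\text{ and $D$ is even if $q=2$}.
\]
When $k-1$ and $q-1$ are coprime, integrality alone forces $d\ge n-1$. The shortest possible length is then determined up to the logarithmic factor.

The corresponding question for binary words with $k$ ones in every coordinate is the existence problem for block designs. A \emph{$2$-$(n,k,\lambda)$ design} is a list of $k$-subsets of an $n$-set, not necessarily distinct, which covers each pair $\lambda$ times. The rows of its incidence matrix are $n$ equidistant points of a hypercube. The parameters must be \emph{admissible}, meaning that
\[
k-1\mid\lambda(n-1)\quad\text{and}\quad k(k-1)\mid\lambda n(n-1).
\]
Theorem~\ref{thm:binary} states that admissibility is sufficient for all $n\ge2k$ once the index satisfies
\[
\lambda\ge Ck\log^{10}k.
\]
This is false with $k/4$ on the right-hand side (Remark~\ref{rem:sharp}). In Corollary~\ref{cor:exc} we deduce that the number of pairs $(n,k)$ with $2k\le n\le N$ for which some admissible $\lambda$ has no design is $N^{1+o(1)}$.

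A simple device shows where the difficulty lies. Write binary words as the rows of an array, and suppose that row $y$ is to be chosen next. If two columns agree so far everywhere except in row $x$, we may continue them by $(1,0)$ or by $(0,1)$. This choice affects the distance from $y$ to $x$ and no other distance. Reserving such columns for every pair $x,y$ costs at least $\binom n2$ blocks, which corresponds to $\lambda$ of order $k^2$. We have only about $n^2/k$ blocks, so a typical pair of columns must serve about $k$ rows. But each use makes the two columns differ in one more place.

The first problem is therefore to reach an exact solution with such imprecise devices. We arrange them in a chain, in which each stage cancels the rounding error of the previous one and leaves an error that is smaller or has fewer coordinates. The second problem is that the corrections make the columns dependent, while later rows need them to look random. We choose the corrections so that each device keeps its original law exactly, and in Lemma~\ref{lem:conc} we prove that sums over the devices concentrate almost as in the independent case. Section~\ref{sec:rows} carries this out for all but $O(n/k)$ rows, and Section~\ref{sec:last} completes the array.

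Our starting point is the work of Gerdjikov, Minchev and Savov \cite{GMS}. For fixed $n$ and $d\to\infty$, they find the asymptotic probability that $n$ random lattice points are equidistant, using a local limit theorem and the lattice of possible distance vectors. The parity condition for $q=2$ comes from that lattice. We ask how large $d$ must be before such lattice conditions become the only obstruction. We prove existence and do not estimate the probability.

Local limit theorems were applied to designs with fixed $n$ and $k$ by Montgomery \cite{Mo}, and to partial Hadamard matrices by de Launey and Levin \cite{dLL} and by Davis \cite{Da}, who reaches $d$ of order $n^3$. For arbitrary $k$, the strongest general result known to us is that of Kuperberg, Lovett and Peled \cite{KLP}, who also count the designs and avoid repeated blocks. Their criterion needs at least $\binom n2^6$ blocks, whereas ours needs $O(n^2k^{-1}\log^{10}k)$. For fixed $k$ and large $n$, existence is Wilson's theorem \cite{W}, extended to higher strength in \cite{Ke}. Optimal codes are equivalent to resolvable designs \cite{SZ}, for which the case of fixed $k$ and large $n$ is due to Ray-Chaudhuri and Wilson \cite{RW} and Lu \cite{Lu}. At the binary distance $d/2$, with no condition on the columns, Young \cite{Y} constructs $d-O(d^{3/4})$ equidistant words whenever $4\mid d$.

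Among our tools, the rounding of coins in pairs is the pivotal method of \cite{DT,Sr}. Compensating a rounding step by a least-squares change of other variables resembles the Gram--Schmidt walk \cite{BDGL}. Section~\ref{sec:last} uses the familiar idea of absorption.

\section{Filling the array row by row}\label{sec:rows}

We write $[a:b]$ for an integer interval, $\preceq$ for the positive semidefinite order, and $\|\cdot\|$ for the operator norm. Two kinds of $n\times d$ arrays are treated together.
\begin{itemize}
\item[(B)] The symbols are $0$ and $1$, and each column has $k\le n/2$ ones. Put $S=\{1\}$.
\item[(Q)] The symbols form the set $S=[1:q]$, where $q\ge3$ and $n=qk$. Each column contains every symbol $k$ times.
\end{itemize}
A \emph{block} is the set of rows that carry a given symbol of $S$ in a given column. The \emph{degree} of a row, and the \emph{codegree} of two rows, count the blocks containing them.

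\begin{theorem}\label{thm:core}
There is an absolute constant $k_0$ such that the following holds in both cases. Let $k\ge k_0$, and let $d,r,\lambda$ be positive integers with
\begin{equation}\label{eq:par}
r(k-1)=\lambda(n-1),\qquad dk|S|=nr.
\end{equation}
If $r\ge n\log^{10}n$, then some array has all degrees $r$ and all codegrees $\lambda$.
\end{theorem}

The proof takes this section and the next. The solutions of \eqref{eq:par} are the multiples of a smallest one, which has $r\le k(n-1)$. Arrays can be placed side by side, so we may assume that $r\le n^3$ and $d\le n^4$. Set
\[
p=k/n,\qquad\omega=p/50,\qquad\ell=\log n,\qquad L=r/n\ge\ell^{10}.
\]
Fix a large constant $A$, then a constant $M$ that is large in terms of $A$, and finally $k_0$. The positive constants $c,C$ depend only on $A$ and $M$. Let $m$ be the power of two in $[M/p,2M/p)$, so that $m\le n/10$, and put $n_1=n-m$. A set of rows is \emph{correct} if its degrees are $r$ and its codegrees are $\lambda$. In this section we make the first $n_1$ rows correct.

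\subsection{The equation of a row}

For a column $X$ and a symbol $\nu$, let $\pi^\nu_x$ be the number of copies of $\nu$ not used in the rows before $x$, divided by $n-x+1$. Drawing each $X_x$ from $\pi_x$ produces a uniformly random column. For $\nu\in S$ put $\xi_x^\nu=\one_{\{X_x=\nu\}}-\pi_x^\nu$. Then
\begin{equation}\label{eq:pi}
\pi_1^\nu=p,\qquad \pi_{x+1}^\nu=\pi_x^\nu-\frac{\xi_x^\nu}{n-x},\qquad\text{and}\qquad\sum_{x\le n_1}\frac1{(n-x)^2}\le\frac{2p}M .
\end{equation}
When row $y$ is to be filled, we use the following vectors, indexed by $[0:y-1]$:
\[
\hat h^\nu=\big(1,\one_{\{X_1=\nu\}},\dots,\one_{\{X_{y-1}=\nu\}}\big),\qquad
h^\nu=\big(\sqrt p,\xi_1^\nu,\dots,\xi_{y-1}^\nu\big).
\]
In case (B) we set $h^0=\hat h^0=0$. We have $h^\nu=T\hat h^\nu$ for an invertible lower triangular matrix $T$ that does not depend on $X$ or $\nu$. For $1\le x<x'$ its entries are $T_{xx}=1$ and $T_{x'x}=1/(n-x'+1)$. Since $\pi_x^\nu\le\min\{1,k/(n-x+1)\}$, we always have $|h^\nu|^2\le4k$.

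Suppose that the rows before $y$ are correct. The blocks then have $(n-y+1)r$ vacant places in total. Those containing a row $x<y$ have $r(k-1)-(y-2)\lambda=(n-y+1)\lambda$ vacant places. Hence $\sum_X\sum_\nu\pi_y^\nu\hat h^\nu=(r,\lambda,\dots,\lambda)$, and the first $y$ rows are correct if and only if
\begin{equation}\label{eq:row}
\sum_X\Big(h^{X_y}-\sum_\nu\pi_y^\nu h^\nu\Big)=0 .
\end{equation}

\subsection{Units and their ideal law}

We group the symbols into \emph{teams} $\{\alpha,\beta,\gamma\}$. In case (B) there is one team, with $\alpha=1$ and $\beta=\gamma=0$. In case (Q) we fix $\lfloor q/3\rfloor$ disjoint triples. The number $\tau$ of teams satisfies $r/5\le d\tau p\le r$.

Build a binary tree of intervals with root $[1:n_1]$. An interval $P$ with $\omega|P|>4A$ is split into its first $\lfloor|P|/2\rfloor$ elements $P_1$ and the rest $P_2$. Its \emph{rates} are the numbers $\eps=2^{-i}\omega$, $i\ge0$, with $\eps|P_1|\ge A$. For a leaf we put $P_1=P$, and the only rate is $\omega$. In either case the smallest rate satisfies $A\le\eps|P_1|\le4A$.

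The columns are grouped into \emph{units} of one or two columns. The \emph{working} units have the following types, each with a profile $(\omega_x)$.
\begin{itemize}
\item There are $\lfloor d/10\rfloor$ \emph{bulk} columns and $\lfloor d/10\rfloor$ \emph{degree} columns. For these, $\omega_x=\omega$ for all $x\ge0$, and by convention $|P|=n$.
\item For each interval $P$ of the tree and each of its rates $\eps$, there are $\lfloor d|P|/(100n\ell^2)\rfloor$ pairs $(X,X')$, called \emph{twins} of type $(P,\eps)$. Their profile is $0$ before $P$, $\eps$ on $P_1$, and $\omega$ after $P_1$.
\end{itemize}
These use fewer than $d/2$ columns. The other units are \emph{passive} and are specified in Section~\ref{sec:last}. For now we only need that each is a uniformly random arrangement of a fixed multiset of symbols, or of pairs of symbols, revealed row by row.

Consider a team in a working unit, with primes referring to the second column of a twin. Its \emph{strain} $\sigma_x$ is the maximum of the following quantities over $x'\le x$ and over the symbols $\nu\in S$ of the team:
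\begin{enumerate}
\item[(a)] $100|\pi^\nu_{x'}-p|/p$, in each column of the unit;
\item[(b)] $|\pi^\nu_{x'}-\pi'^\nu_{x'}|/\eps$, if the unit is a twin with $\eps<\omega$ and $x'\in P_1$.
\end{enumerate}
The team is \emph{alive} at $x$ if $\sigma_x\le1$. This depends only on the rows before $x$.

Under its \emph{ideal law}, a twin fills row $x$ as follows. For each live team and each two-element subset $\{\nu,\nu'\}$ of it, the twin draws the \emph{swap} $\{\nu,\nu'\}$ with probability $\omega_x$. These events are mutually exclusive. A fair coin then sets $(X_x,X'_x)$ to $(\nu,\nu')$ or $(\nu',\nu)$. If no swap is drawn, $(X_x,X_x')$ comes from a maximal coupling of what remains of $\pi_x$ and $\pi'_x$. The remainders are nonnegative because the swaps use at most $\omega$ of each symbol. A single working column follows the same rule with the second column omitted.

Thus, in every unit, each column has conditional law $\pi_x$ given the past of the whole unit. The two columns of a twin are identical before $P$.

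The \emph{vector of a team} is
\[
a=h^\alpha-h^\beta\ \text{ for a single column},\qquad a=(h^\alpha-h^\beta)-(h'^\alpha-h'^\beta)\ \text{ for a twin}.
\]
It is the effect on \eqref{eq:row} of turning over the coin of the swap $\{\alpha,\beta\}$ in row $y$. Put $\hat a=T^{-1}a$, an integer vector. The coordinates $a_x$, $x\ge1$, are martingale differences, and while the team is alive
\begin{equation}\label{eq:ax}
\E[a_x^2\mid\text{past}]\le101\,\omega_x,\qquad\P(|a_x|\ge1/3\mid\text{past})\ge\omega_x .
\end{equation}
For a single column this is immediate. For a twin, say that the team \emph{disagrees} at $x$ if one of its symbols equals exactly one of $X_x,X_x'$. A live team has $|\pi^\nu_x-\pi'^\nu_x|\le\omega_x$. It therefore disagrees with probability at most $6\omega_x$, and $|a_x-\hat a_x|\le2\omega_x$. Also $|\hat a_x|\le2$, with $\hat a_x=0$ unless the team disagrees, and the swap $\{\alpha,\gamma\}$ gives $|\hat a_x|=1$. This proves \eqref{eq:ax}.

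\subsection{The stages of a row}

Fix $y\le n_1$. After an initial stage $0$, row $y$ uses a list of types, one for each stage. Stages $1$ and $2$ use the bulk and degree columns, and stage $2$ is called \emph{exact} in case (B). We then follow the intervals $P\ni y$ from the root to a leaf.
\begin{itemize}
\item If $P$ is split and $y\in P_1$, we use the type $(P,\omega)$.
\item If $P$ is split and $y\in P_2$, we use all types $(P,\eps)$ in decreasing order of $\eps$. The last of these stages is exact.
\item If $P$ is a leaf, we use its only type, and the stage is exact.
\end{itemize}
Each stage has a set of coordinates $I$. For stages $0,1,2$ it is $[0:y-1]$ in case (B) and $[1:y-1]$ in case (Q). For twins it is $[\min P:y-1]$. The team vectors of a stage are supported on its set $I$.

An exact stage \emph{eliminates} a set $J\subseteq I$, namely $\{0\}$ for stage $2$ and $P_1\cap I$ for twins. For the other stages put $J=\emptyset$. Then $I_{j+1}=I_j\setminus J_j$, and no coordinate is left after the last stage.

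A team in a unit of a given stage is \emph{usable} if
\begin{itemize}
\item it is alive at $y$;
\item it is \emph{short}, meaning that $\sum_{x\in I}a_x^2/\omega_x\le1000\,\ell|P|$;
\item in an exact stage, $\hat a|_J=\pm e_x$ for some $x\in J$.
\end{itemize}

\begin{lemma}\label{lem:frame}
Under the ideal law, for each team of a stage $j\ge1$ and each $\theta\in\mathbb R^{I}$,
\begin{equation}\label{eq:frame}
c\sum_{x\in I}\omega_x\theta_x^2\le\E\big[\one_{\mathrm{usable}}\langle\theta,a\rangle^2\big]\le C\sum_{x\in I}\omega_x\theta_x^2 .
\end{equation}
Moreover, $\E[\pi_y^\nu\langle\theta,h^\nu\rangle^2]\le9p^2|\theta|^2$ for every column, every $\nu\in S$ and every $\theta\in\mathbb R^{[0:y-1]}$.
\end{lemma}

\begin{proof}
\emph{The strain.} By \eqref{eq:pi} and Doob's inequality, a process $\pi^\nu$ started at a value at most $1.01p$ ever moves by more than $p/1000$ with probability at most $3\cdot10^6/M$.

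For (b), note that $n-x\ge|P_1|$ on $P_1$. The martingale $\pi^\nu-\pi'^\nu$, stopped when the team dies, therefore accumulates variance at most $6\eps/|P_1|$ on $P_1$. It moves by more than $\eps/10$ with probability at most $600/A$.

Hence, from any history with strain at most $0.9$, the strain ever rises by more than $0.1$ with probability at most
\[
\eta=1800/A+2\cdot10^7/M,
\]
where the second term accounts for (a). Also, a single row raises the strain by at most $0.1$.

\emph{A conditional estimate.} Condition on a history of the rows before some $x_0\le y$ with $\sigma_{x_0}\le1/2$. For a constant $\theta_*$, let $Y=\theta_*+\sum_{x_0\le x<y}\theta_xa_x$ and $v=\theta_*^2+\sum_{x_0\le x<y}\omega_x\theta_x^2$. Let $\mathcal A$ be the event that the team is alive at $y$. We claim that
\begin{equation}\label{eq:sub}
v/20\le\E[\one_{\mathcal A}Y^2]\le101v .
\end{equation}
Replace $a_x$ by $a_x\one_{\{\sigma_x\le1\}}$, which changes nothing on $\mathcal A$. The upper bound follows from \eqref{eq:ax}. For the lower bound, write
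\[
Y^2=\theta_*^2+\sum_x\theta_x^2a_x^2+2Y',\qquad Y'=\sum_xY_{x-1}\theta_xa_x,
\]
where the $Y_x$ are the partial sums of $Y$. Then $\E Y'=0$ and $\E Y'^2\le(101v)^2$, so
\[
|\E[\one_{\mathcal A}Y']|=|\E[\one_{\mathcal A^c}Y']|\le101v\sqrt\eta .
\]
For each $x$, we have $\sigma_x\le0.6$ with probability at least $1-\eta$. Given this, $|a_x|\ge1/3$ with probability at least $\omega_x$, and the team then survives with probability at least $1-\eta$. So $\E[\one_{\mathcal A}a_x^2]\ge(1-\eta)^2\omega_x/9$. As $\eta$ is small, \eqref{eq:sub} follows.

Ignore shortness for the moment. Taking $x_0=1$ and $\theta_*=\theta_0a_0$, or $\theta_*=0$ if $0\notin I$, gives \eqref{eq:frame} except for the lower bound in an exact stage of twins.

\emph{Exact stages of twins.} For $x\in J$, let $\mathcal E_x$ be the event that $x$ is the only disagreement in $J$, that $|\hat a_x|=1$, and that the strain just after $J$ is at most $1/2$.

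As long as there is at most one disagreement, the quantities (b) are at most $1/A$. The probability of no disagreement while alive, in any stretch of $P_1$, is at least $(1-6\eps)^{|P_1|}\ge e^{-28A}$. We apply this before and after $x$, each time discarding the event that (a) rises by more than $0.1$. This gives
\[
\P(\mathcal E_x)\ge\eps\big(e^{-28A}-2\cdot10^7/M\big)^2\ge c\eps .
\]
On $\mathcal E_x$ we have $\langle\theta|_J,a|_J\rangle=\pm(T_J^{\top}\theta|_J)_x$, where $T_J$ is the $J\times J$ submatrix of $T$. Since $n-x'+1\ge|J|$ on $J$, the matrix $T_J-\mathrm{Id}$ has Frobenius norm at most $1/\sqrt2$. Hence $|T_J^\top\theta|_J|\ge|\theta|_J|/4$.

Now apply \eqref{eq:sub} just after $J$ and sum over the disjoint events $\mathcal E_x$. The result is at least
\[
c\eps\sum_{x\in J}\theta_x^2+c\eps|J|\sum_{x\in I\setminus J}\omega_x\theta_x^2 .
\]
This suffices, because $\eps|J|\ge A$ whenever $I\neq J$.

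\emph{Shortness.} Teams of single columns are always short, since $|a|^2\le16k$. In a twin, the number of disagreements while alive in $P_1$, or in $P_2$, is dominated by a binomial variable with mean $6\eps|P_1|$, or $6\omega|P_2|$. By Chernoff's bound, a team is alive but not short with probability at most $n^{-10}$. This event is negligible in \eqref{eq:frame}, as $|a|^2\le64k$ and $\omega_x\ge1/n$ on $I$.

\emph{The last claim.} The expectation equals $p\,\E[\langle\theta,h^\nu\rangle^2\mid X_y=\nu]$. Under this conditioning, $\xi^\nu_x$ is a martingale difference of variance at most $p$ plus a term of size at most $1/(n-x)$. The claim follows from \eqref{eq:pi} and the Cauchy--Schwarz inequality.
\end{proof}

For a stage $j\ge1$ with $N_j$ units, put $\Sigma_j=N_j\tau\omega\diag(\omega_x)_{x\in I_j}$. Put also $\Sigma_0=rp\,\mathrm{Id}$, which is comparable to $\Sigma_1$. Our choice of the numbers $N_j$ gives, for every usable team of stage $j$,
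\begin{equation}\label{eq:scale}
a^\top\Sigma_j^{-1}a\le C\ell^3/L\le\kappa:=C\ell^{-7},\qquad\text{and}\qquad\Sigma_j\preceq C\ell^2\,\Sigma_{j+1}\ \text{ on }I_{j+1}.
\end{equation}

\subsection{The steered process}

We now couple the units. In row $y$, the \emph{levers} of stage $1$ are all usable teams of the bulk columns, each with weight $w=\omega$. The levers of a stage $j\ge2$ are the usable teams that draw the swap $\{\alpha,\beta\}$ in row $y$, each with weight $w=1$. Their coins are left pending. All other coins are tossed at once, as part of the draw.

The \emph{record} of a unit is the list of its draws and tosses. Whether a team is a lever depends only on the record of its own unit.

Each lever has a \emph{bias} $z\in[-1,1]$, initially $0$, and its coin gives $X_y=\alpha$ with probability $(1+z)/2$. A change $\Delta z$ moves the expected contribution of the unit to \eqref{eq:row} by $w\,\Delta z\,a/2$. In an exact stage we reverse the signs of $a$ and $z$ where necessary, so that $\hat a|_J=e_x$. The levers with the same $x$ form a \emph{class}. Define matrices on $I_0$ and $I_j$ by
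\[
G_0=\sum_X\sum_{\nu\in S}\pi_y^\nu\,h^\nu(h^\nu)^\top,\qquad G_j=\sum_{\text{levers $i$ of stage }j}w_ia_ia_i^\top .
\]

The row is filled in the following steps.
\begin{itemize}
\item In stage $0$, the units other than the bulk columns make their draws, one at a time.
\item In stage $1$, the bulk columns make their draws, one at a time, with their current biases.
\item In a later stage that is not exact, the pending coins are tossed one at a time with their current biases.
\item An exact stage proceeds in rounds. In each round we pair up as many undecided coins as possible within each class. A step replaces the biases $(z,z')$ of a pair by a random endpoint of the segment $\{(z+t,z'-t)\}\cap[-1,1]^2$, with mean $(z,z')$. A coin with bias $\pm1$ is decided. After $O(\ell)$ rounds each class has at most one undecided coin, which is then tossed.
\end{itemize}
The \emph{noise} $\zeta$ of a step is the change it causes in the expected left-hand side of \eqref{eq:row}, computed with the current biases. It has conditional mean zero. As part of each step of a stage $j$ other than the last, we \emph{compensate} by changing the biases of stage $j+1$:
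\begin{equation}\label{eq:comp}
\Delta z_i=-2a_i^\top G_{j+1}^{-1}\zeta .
\end{equation}

The process \emph{aborts} if a compensation takes a bias outside $[-1/2,1/2]$, or if one of the tests
\begin{equation}\label{eq:test}
G_0\preceq C_1\Sigma_0,\qquad c_1\Sigma_j\preceq G_j\preceq C_1\Sigma_j\quad(j\ge1)
\end{equation}
fails. Here $c_1=c/2$ and $C_1=2C+10$, with the constants of \eqref{eq:frame}. The tests for $j\le1$ are made at the start of the row, and the others just after stage $0$. After an abort there is no further compensation. All remaining draws and tosses, up to row $n_1$, are then made one at a time with the current biases.

\begin{lemma}\label{lem:noise}
Until the process aborts, the completed rows are correct and the noise of stage $j$ is supported on $I_{j+1}$. Moreover, $\tilde\zeta=G_{j+1}^{-1/2}\zeta$ satisfies
\begin{equation}\label{eq:noise}
|\tilde\zeta|\le1,\qquad\sum_{\text{steps of stage }j}\Cov(\tilde\zeta\mid\text{past})\preceq C\ell^3\,\mathrm{Id}.
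\end{equation}
In particular, \eqref{eq:comp} changes a bias by at most $C\sqrt\kappa<1/2$, so the process is well defined.
\end{lemma}

\begin{proof}
We argue by induction on the steps. The expected left-hand side of \eqref{eq:row} starts at zero. It stays there, because \eqref{eq:comp} cancels any noise supported on $I_{j+1}$. The support condition is clear in stages that are not exact.

In an exact stage, two levers of one class have the same $\hat a|_J$. They have the same $a|_J$ as well, since $T$ is triangular. A paired step therefore has no noise on $J$.

It remains to see that no coin is left over. At the start of the stage, the expected codegree of $y$ and $x\in J$ is $\lambda$; for $x=0$, the expected degree of $y$ is $r$. The only undecided coins that affect this quantity are those of class $x$. Hence $\sum(1+z_i)/2$ over the class is an integer. Paired steps preserve this sum, so the class cannot end with exactly one undecided coin.

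The last stage thus has no noise, and \eqref{eq:row} holds at the end of the row.

In each of stages $0$ and $1$ we have $|\zeta|\le8\sqrt k$, and the covariances sum to at most $2G_0$. In a later stage, $\zeta$ is $ta_i$ or $t(a_i-a_{i'})$ with $|t|\le1$, and each lever takes part in $O(\ell)$ steps. In all cases, therefore, $\zeta^\top\Sigma_j^{-1}\zeta\le C\kappa$, and the covariances sum to at most $C\ell\,\Sigma_j$. Now use \eqref{eq:scale} and \eqref{eq:test}.
\end{proof}

\subsection{Concentration for the steered process}

We use the matrix Freedman inequality \cite{Tr}. Let $(Y_t)$ be a martingale of symmetric matrices of size at most $n$, with $Y_0=0$ and increments of norm at most $b$. Put $\langle Y\rangle_t=\sum_{s\le t}\E[(\Delta Y_s)^2\mid\text{past}]$. Then
\begin{equation}\label{eq:freed}
\P\big(\exists t:\ \|Y_t\|\ge u,\ \|\langle Y\rangle_t\|\le v\big)\le2n\exp\Big(-\frac{u^2/2}{v+bu/3}\Big).
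\end{equation}
The next lemma concerns the whole process, aborted runs included. It can therefore be used to bound the probability of an abort.

\begin{lemma}\label{lem:conc}
In the steered process, the record of each unit has its ideal law. For each unit $g$, let $f_g$ be a positive semidefinite matrix that depends only on the record of $g$, all of the same size at most $n$. Suppose that $\tr f_g\le1$ and $\|\sum_g\E f_g\|\le\mu$, where $\mu\ge\ell^6$. Then
\[
\P\Big(\Big\|\sum_g(f_g-\E f_g)\Big\|>C\ell^{5/2}\sqrt\mu\Big)\le n^{-18}.
\]
\end{lemma}

\begin{proof}
At any moment, let $M_g$ be the expectation of $f_g$ if the unit finishes the current row with its current biases and then follows the ideal law. This is affine in the biases, and every change of bias has conditional mean zero. So $M_g$ is a martingale, which runs from the ideal expectation of $f_g$ to $f_g$ itself. This holds for every function of the record, which proves the first claim.

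Next, consider the Doob martingale of $f_g$ under the ideal law. Let $V_g$ be its predictable quadratic variation, summed over the draws and tosses of $g$. This is again a function of the record of $g$. Put $W=\sum_gV_g$ and $Y=\sum_g(M_g-\E f_g)$. We claim that, on every run,
\begin{equation}\label{eq:var}
\langle Y\rangle\preceq C\ell^3W,
\end{equation}
and that at each step every possible increment of $Y$ has norm at most $2+2\|W\|^{1/2}$.

For a lever $i$ of a unit $g$, let $F_i$ be the difference between the ideal conditional expectations of $f_g$ for the two outcomes of its coin. The ideal variance of the corresponding toss, or bulk draw, is at least $\frac14\sum_{i\text{ in }g}w_iF_i^2$. We split each increment of $Y$ into two parts.

The first part comes from the one or two units that make the step, and has norm at most $2$. For a draw, its variance is at most twice the ideal one, because biases at most double any probability. For a toss or a paired step, its square is at most $2\sum F_i^2$ over the coins involved. Each coin takes part in $O(\ell)$ steps, so these parts contribute at most $C\ell W$.

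The second part comes from compensation, and equals
\[
-\sum_iu_iK_i,\qquad\text{where}\quad K_i=\sqrt{w_i}\,F_i,\quad u_i=\sqrt{w_i}\,a_i^\top G_{j+1}^{-1/2}\tilde\zeta .
\]
The map $\tilde\zeta\mapsto u$ is an isometry, and the $K_i$ do not change during stage $j$. For every positive semidefinite $\Gamma$,
\[
\sum_{i,i'}\Gamma_{ii'}K_iK_{i'}\preceq\|\Gamma\|\sum_iK_i^2,
\]
since the left-hand side is $K^\top(\Gamma\otimes\mathrm{Id})K$, where $K$ is the stack of the $K_i$. Taking $\Gamma=uu^\top$ bounds the increment by $2\|W\|^{1/2}$. Taking for $\Gamma$ the sum of the conditional covariances of $u$ over the stage, and using \eqref{eq:noise}, gives \eqref{eq:var}.

Let $w\ge1$. Stop $Y$ before any step at which its increment could exceed $2+2\sqrt w$. Then \eqref{eq:freed} gives, for the final value of $Y$,
\begin{equation}\label{eq:YW}
\P\big(\|Y\|>C\ell^2\sqrt w,\ \|W\|\le w\big)\le n^{-20}.
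\end{equation}

To control $W$, we observe that it is a sum of the same kind as $\sum_g f_g$. First,
\[
\E V_g\preceq\E f_g^2\preceq\E f_g.
\]
Second, $\tr f_g^2\le1$. So each term of $\tr V_g$ is at most $1$, and so is the conditional expectation of the sum of all future terms. Markov's inequality at successive stopping times gives $\P(\tr V_g>3i)\le2^{-i}$. Thus, with probability at least $1-n^{-20}$, all units have $\tr V_g\le200\ell$. The matrices $V_g\one_{\{\tr V_g\le200\ell\}}/(200\ell)$ satisfy the hypotheses of the lemma with the same $\mu$.

Let $\psi(s)$ be the supremum of $\P(\|\sum_gf_g\|>s)$ over all families that satisfy these hypotheses. We have shown that
\[
\P(\|W\|>200\ell s)\le\psi(s)+n^{-20}.
\]
For $s\ge2\mu$, apply \eqref{eq:YW} with $w=400\ell s$. Since $C\ell^2\sqrt w\le s/2$, we obtain
\[
\psi(s)\le\psi(2s)+2n^{-20}.
\]
But $\psi(s)=0$ for $s\ge d$, so $\psi(2\mu)\le n^{-19}$. A last application of \eqref{eq:YW}, with $w=400\ell\mu$, finishes the proof.
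\end{proof}

\begin{proposition}\label{prop:first}
With probability at least $1-n^{-10}$ the process does not abort, and so the first $n_1$ rows are correct.
\end{proposition}

\begin{proof}
Fix a row and a stage. Let $f_g$ be the contribution of the unit $g$ to $\kappa^{-1}\Sigma_j^{-1/2}G_j\Sigma_j^{-1/2}$. For $j\ge1$, the weights in one unit sum to at most $1$, so $\tr f_g\le1$ by \eqref{eq:scale}. For $j=0$, the same bound follows from $|h^\nu|^2\le4k$.

Lemma~\ref{lem:frame} gives $c\Sigma_j\preceq\E G_j\preceq C\Sigma_j$ for $j\ge1$, and $\E G_0\preceq9\Sigma_0$. Lemma~\ref{lem:conc}, with $\mu=C/\kappa$, bounds the deviation of $G_j$ relative to $\Sigma_j$ by $C\ell^{5/2}\sqrt\kappa\le C/\ell$. Hence each of the $O(n\ell^2)$ tests fails with probability at most $n^{-18}$.

By \eqref{eq:noise}, a bias under compensation is a martingale with steps at most $C\sqrt\kappa$ and variation at most $C\ell^3\kappa$. By \eqref{eq:freed}, it leaves $[-1/2,1/2]$ with probability at most $e^{-\ell^3}$. There are at most $n^6$ levers in all.
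\end{proof}

\section{Completing the last rows}\label{sec:last}

Identify $R=[n_1+1:n]$ with the cube $\F_2^{\log_2m}$, and let $U$ consist of the vectors $e_i$ together with $e_1+e_i$ for $i>1$. The passive units are as follows.
\begin{itemize}
\item For each \emph{direction} $u\in U$ there are $\lfloor d/(40\ell)\rfloor$ \emph{reserve columns}.
\item For each direction $u=e_i$ and each power of two $t\le k/4$ there are $\lfloor d/(100\ell^2)\rfloor$ \emph{reserve pairs} $(X,X')$ of level $t$. Here $X$ is uniform. To obtain $X'$, in each team we change $t$ random copies of $\alpha$ to $\gamma$ and $t$ random copies of $\gamma$ to $\alpha$.
\item Every remaining column is a unit on its own.
\end{itemize}
Passive units are never biased, so they are independent of each other and have their ideal laws.

\begin{proof}[Proof of Theorem~\ref{thm:core}]
Run the steered process, reveal the rest of the passive units, and complete each working column uniformly at random. By Proposition~\ref{prop:first} we may assume that the first $n_1$ rows are correct. From now on we only transpose two entries of a column in rows $y,y+u\in R$. The \emph{tail} of a block is its intersection with $R$.

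\emph{The switches.} Mark at random one row of every two-element tail of a reserve column. In a reserve unit with direction $u$ we look for three configurations.
\begin{itemize}
\item A \emph{pair switch} $(y,y',u)$ is a tail $\{y,y'\}$ of a reserve column, with $y$ marked and $y+u\neq y'$. In case (Q) we also require that $\{y+u\}$ is a tail. Transposing $y$ and $y+u$ moves one unit of codegree from $\{y,y'\}$ to $\{y+u,y'\}$. It changes no other codegree inside $R$.
\item A \emph{degree switch} $(y,u)$, in case (B) only, is a reserve column with tail $\{y\}$. The transposition moves one unit of degree from $y$ to $y+u$. It changes no codegree inside $R$.
\item A \emph{cross switch} on the edge $\{y,y+u\}$ is a team in a reserve pair whose two $\alpha$-blocks $B,B'$ both have tail $\{y\}$. In case (Q) we also require that $\{y+u\}$ is the tail of the $\beta$-block of some team.
\end{itemize}
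Different switches in one unit involve different blocks, so their effects add.

For each cross switch, we begin by transposing $y$ and $y+u$ in $X'$. This changes no codegree inside $R$. To \emph{flip} the switch is to make this transposition in $X$ instead. A flip subtracts $\one_B-\one_{B'}$ from the vector of codegrees between $y$ and $[1:n_1]$, and adds it to the corresponding vector of $y+u$. It changes no other codegree and no degree.

In a uniform column, prescribe the tail of one block in case (B), or disjoint tails of two blocks in case (Q), with $s\le3$ rows in total. Since $pm\le2M$ and $m\le n/10$, this event has probability at least $cp^s$. Given these blocks, the $2t$ altered rows of the relevant team avoid $R$ with probability at least $c$. By Chernoff's bound, with probability $1-o(1)$ there are at least
\begin{equation}\label{eq:supply}
c\lambda/\ell,\qquad cr/\ell,\qquad cr/\ell^2
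\end{equation}
pair switches for each $(y,y',u)$, degree switches for each $(y,u)$, and cross switches for each edge and level, respectively.

\emph{The initial errors.} By \eqref{eq:par} and the correctness of the first $n_1$ rows, the following totals hold for every completion:
\begin{itemize}
\item the degrees in $R$ sum to $mr$;
\item the codegrees between any $x\le n_1$ and $R$ sum to $m\lambda$;
\item the codegrees inside $R$ sum to $\binom m2\lambda$.
\end{itemize}
Given the first $n_1$ rows, the completions of the units are independent and invariant under permutations of $R$. The initial transpositions commute with translations of $R$. So each degree has conditional mean $r$, and each codegree has conditional mean $\lambda$. By Bernstein's inequality, with probability $1-o(1)$ all degree errors are at most $C\sqrt{r\ell}$, and all codegree errors are at most $E=\lceil C\sqrt{\lambda\ell}\rceil$. Note that $r$ is comparable to $m\lambda$ and that $\lambda\ge\ell^{10}$.

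\emph{Correcting inside $R$.} Place the error of each pair $\{y,y'\}$ at one of its two orderings in the cube $R\times R$, and apply Proposition~\ref{prop:flow}. Push the resulting flow forward by the map
\[
(y,y')\mapsto\{y,y'\}\quad(y\ne y'),\qquad (y,y)\mapsto\{y,y+e_1\}.
\]
Each edge becomes a loop or the move of a pair switch, and each move arises from at most two edges. So all codegrees inside $R$ can be corrected using only the first $6E$ pair switches of each kind.

In case (B) the degree errors are then at most $Cm\ell E$. By Proposition~\ref{prop:flow} again, they can be corrected using only the first $Cm\ell E$ degree switches of each kind. Both supplies are available by \eqref{eq:supply}. In case (Q) all degrees equal $r$ automatically.

The sets of first switches depend only on the marks and on the entries in $R$ of the reserve columns. A row $y\in R$ is moved by at most $Cm\ell^2E$ of them, all in different columns. Given those entries and marks, a row $x\le n_1$ lies in a block of any one switch with probability at most $4p$, independently for different columns. So, with probability $1-o(1)$, all codegrees between $[1:n_1]$ and $R$ have errors at most $C\ell^2E$, whichever of these switches were used.

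\emph{Correcting between $[1:n_1]$ and $R$.} Let $\rho(y)\in\Z^{n_1}$ be the vector of these errors for $y\in R$. Then $\sum_y\rho(y)=0$. Since $R$ is now correct, the coordinates of each $\rho(y)$ also sum to zero. By Proposition~\ref{prop:flow}, it suffices to move along each edge of $R$ a prescribed integer vector with coordinate sum zero and supremum norm at most
\[
C\ell^2E\le C\ell^{5/2}\sqrt{kL}.
\]
For each edge and level, keep the first $Kn_1$ cross switches, where $K=\lfloor cL/\ell^2\rfloor$. For a fixed edge they lie in different reserve pairs. By symmetry, their vectors $\pm(\one_B-\one_{B'})$ are independent and uniform among the vectors with $t$ entries $1$, $t$ entries $-1$ and all other entries $0$.

The top level exceeds $k/8$. By Proposition~\ref{prop:subset}, with probability $1-o(1)$ the flips on every edge can produce every integer vector with coordinate sum zero and norm at most $cL\sqrt k/\ell^2$. This is enough, because $L\ge\ell^{10}$.
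\end{proof}

\section{Main results}

\subsection{The binary case}

\begin{theorem}\label{thm:binary}
There is an absolute constant $C$ such that, for all admissible $(n,k,\lambda)$ with $k\ge2$, $n\ge2k$ and $\lambda\ge Ck\log^{10}k$, there is a $2$-$(n,k,\lambda)$ design, possibly with repeated blocks.
\end{theorem}

\begin{remark}\label{rem:sharp}
Suppose that a design has exactly $n$ blocks. The square of the determinant of its incidence matrix is $k^2(k-\lambda)^{n-1}$, so $k-\lambda$ must be a square when $n$ is even. This is the even case of the Bruck--Ryser--Chowla theorem.

For $k>1$ with $k\equiv1\pmod6$, the parameters $(3k+1,k,(k-1)/3)$ are admissible and of this kind. They have no design unless $(2k+1)/3$ is a square. The bound in the theorem is therefore best possible up to the logarithmic factor.
\end{remark}

\begin{proof}
First let $k<k_0$. Every admissible index is a multiple of the smallest one, which divides $k(k-1)$. For fixed $k$ and $\lambda$, all sufficiently large admissible $n$ have a design \cite{W}. This leaves finitely many pairs $(n,k)$. For each of them, all sufficiently large admissible $\lambda$ have a design \cite{GJ,W73}, and we choose $C$ accordingly.

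Now let $k\ge k_0$, and let $C_2$ be the constant of Proposition~\ref{prop:pbd}. If $n\le k^{C_2}$ and $C\ge C_2^{10}$, then $r\ge\lambda n/k\ge n\log^{10}n$, and case (B) of Theorem~\ref{thm:core} applies.

For larger $n$ we use induction. Proposition~\ref{prop:pbd} covers each pair exactly once by smaller sets. Their sizes are at least $2k$ and are admissible for $k$ and $\lambda$. We place a design on each of these sets.
\end{proof}

Call a pair $(n,k)$ \emph{exceptional} if some admissible $\lambda$ has no design.

\begin{corollary}\label{cor:exc}
The number of exceptional pairs with $4\le2k\le n\le N$ is at least $(\frac12-o(1))N$ and at most $N^{1+o(1)}$.
\end{corollary}

\begin{proof}
An exceptional pair has an admissible $\lambda<Ck\log^{10}k$. Hence $g=\gcd(k(k-1),n(n-1))$ is at least $kN^{-o(1)}$. Given $k$, there are $N^{o(1)}$ choices for $g$, and $N^{o(1)}$ residues of $n$ modulo $g$. This leaves $N^{1+o(1)}/k$ values of $n$. Summing over $k$ gives the upper bound.

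For the lower bound, take an even $n$ such that $n-1$ is not a prime power. By the Chinese remainder theorem, $n-1$ divides $k(k-1)$ for some $k\in[2:n-2]$. Replacing $k$ by $n-k$ if necessary, we may assume that $k\le n/2$. The index $\lambda=k(k-1)/(n-1)$ is admissible and corresponds to $n$ blocks.

If a design exists, Remark~\ref{rem:sharp} gives $k-\lambda=u^2$ with $2\le u\le\sqrt N$, and then $\lambda\mid u^2(u^2-1)$. Since $u$ and $\lambda$ determine $n$, this happens for at most $N^{1/2+o(1)}$ values of $n$.
\end{proof}

\subsection{The case of a general alphabet}

\begin{theorem}\label{thm:q}
There is an absolute constant $C$ with the following property. Let $q,k\ge2$, $n=qk$ and $d\ge Cn\log^{10}n$, and let $D$ be given by \eqref{eq:D}. There exist $n$ words of length $d$ over $q$ symbols at pairwise Hamming distance $D$ if and only if $D$ is an integer, and an even one when $q=2$.
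\end{theorem}

\begin{remark}
Each coordinate partitions the words into $q$ blocks. So, for $n\ge3k$, the theorem says that a resolvable $2$-$(n,k,\lambda)$ design exists whenever $k\mid n$, $k-1\mid\lambda(n-1)$ and $\lambda\ge Ck\log^{10}n$.

Also, $D$ is an integer exactly when $(n-1)/\gcd(k-1,q-1)$ divides $d$. For all $q,k\ge2$, the least length of an optimal code thus lies between this number and $O(n\log^{10}n)$.
\end{remark}

\begin{proof}
The conditions are necessary, because the three distances between three binary words have an even sum.

Let $q=2$. Then $d=(2k-1)s$ for an integer $s$, and $D=ks$ is even. For $k=2$, repeat the three balanced splits of four words. For $k\ge3$, Theorem~\ref{thm:binary} gives a design with parameters $(2k-1,k-1,(k-2)s/2)$, since this index is at least $d/10$. The design has $d$ blocks. Its incidence rows and the all-one word are at pairwise distance $ks$.

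Let $q\ge3$, and put $r=d$ and $\lambda=d-D$. For $k\ge k_0$, use case (Q) of Theorem~\ref{thm:core}. For $k<k_0$, the smallest possible $\lambda$ divides $k-1$. For fixed $k$ and $\lambda$, a resolvable design exists for all sufficiently large $n$ with $k\mid n$ and $k-1\mid\lambda(n-1)$ \cite{Lu}. It remains to treat finitely many pairs $(n,k)$, for large $d$.

Identify a column with its graph of agreements. Take a column in which rows $x,y$ have the same symbol and rows $x',y'$ have two further distinct symbols. Its alternating sum under the transpositions $(x\,x')$ and $(y\,y')$ is the signed four-cycle $xy-x'y+x'y'-xy'$.

These cycles generate all integer edge weightings of $K_n$ with zero degrees. Indeed, they reduce any such weighting to one supported on a star and one further edge, and that weighting must vanish.

Now $\lambda K_n$ minus the sum of any $d$ columns has zero degrees. So $\lambda K_n$ is an integer combination of columns, with coefficients summing to $d$. The list of all $d_0$ possible columns is itself an optimal code. Fix one combination for each admissible residue of $d$ modulo $d_0$, and add copies of this list. For large $d$ all coefficients are nonnegative.
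\end{proof}

\appendix
\section{Appendix}
\subsection*{Auxiliary results}

\begin{proposition}\label{prop:flow}
Let $\Lambda$ be $\Z$, or the lattice of vectors in $\Z^{n_1}$ with coordinate sum zero. Let $\rho:\F_2^s\to\Lambda$ satisfy $\sum_y\rho(y)=0$ and $\|\rho(y)\|_\infty\le E$. Then $\rho$ can be made zero by moving along each edge of the cube one element of $\Lambda$ of norm at most $2E+2s+1$.
\end{proposition}

\begin{proof}
Split the cube into two facets, and let $f$ be the sum of $\rho$ over the first. Write $f$ as a sum of $2^{s-1}$ elements of $\Lambda$, each within distance $1$ of $f/2^{s-1}$. This is possible because a real matrix with integer row and column sums can be rounded entrywise without changing those sums, by the integrality of network flows.

Move these elements along the edges to the second facet. Both facets now have sum zero, and the oscillation of each coordinate on a facet has grown by at most $2$. Repeat inside each facet. The oscillation never exceeds $2E+2s$, and it bounds $\|\rho\|_\infty$ on any subcube with sum zero.
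\end{proof}

\begin{proposition}\label{prop:subset}
Let $n$ be large, $K\ge\ell^2$ an integer, and $t^*$ a power of two with $2t^*\le n_1\le n$. For each power of two $t\le t^*$, take $Kn_1$ independent uniform vectors in $\{0,\pm1\}^{n_1}$ with $t$ entries of each sign. With probability at least $1-n^{-5}$, every $f\in\Z^{n_1}$ with coordinate sum zero and $\|f\|_\infty\le K\sqrt{t^*}/4$ is the sum of a subfamily.
\end{proposition}

\begin{proof}
Fix $t$, and let $a_i$ be the vectors of this level. Each is a sum of $t$ vectors $e_x-e_{x'}$ with independent random signs. For $\theta$ with coordinate sum zero, the Khintchine and Cauchy--Schwarz inequalities give
\[
\E|\langle\theta,a_i\rangle|\ge\sqrt{t/2}\;\E|\theta_x-\theta_{x'}|\ge\sqrt{t/2}\;\|\theta\|_1/n_1 .
\]
Put
\[
Z=\sup_{\|\theta\|_1\le1}\Big|\sum_i\big(|\langle\theta,a_i\rangle|-\E|\langle\theta,a_i\rangle|\big)\Big|,\qquad Z'=\Big\|\sum_ia_i\Big\|_\infty .
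\]
The $a_i$ are symmetric. So symmetrisation and the contraction principle \cite[Lemma~6.3 and Theorem~4.12]{LT} give $\E\Phi(Z)\le\E\Phi(4Z')$ for every convex increasing $\Phi$. For $0\le u\le1$ we have $\E e^{uZ'}\le2ne^{2Ktu^2}$.

Take $u=\sqrt{\ell/(Kt)}$. With probability at least $1-n^{-6}$, both $Z$ and $Z'$ are at most $C\sqrt{Kt\ell}$, and each coordinate is nonzero in at most $4Kt$ of the vectors. On this event,
\[
\sum_i\max\{\langle\theta,a_i\rangle,0\}\ge\tfrac14K\sqrt t\,\|\theta\|_1
\]
for all $\theta$ with coordinate sum zero. By separation, every $f$ with coordinate sum zero and $\|f\|_\infty\le K\sqrt t/4$ equals $\sum s_ia_i$ for some $s_i\in[0,1]$.

If $t>1$, round the $s_i$ independently. By Hoeffding's inequality, some rounding leaves an error at most $C\sqrt{Kt\ell}\le K\sqrt{t/2}/4$. We pass this error to level $t/2$. At level $1$ the vectors are $e_x-e_{x'}$, so the integrality of network flows gives an exact solution with $s_i\in\{0,1\}$.
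\end{proof}

The last proposition uses Wilson's recursive constructions \cite{W}, keeping track of the sizes.

\begin{proposition}\label{prop:pbd}
There is an absolute constant $C_2$ such that, for $k\ge2$ and $n>k^{C_2}$, some family of subsets of $[1:n]$ covers every pair exactly once, and all its sizes lie in $[2k:n-1]$ and are congruent to $1$ or to $n$ modulo $k(k-1)$.
\end{proposition}

\begin{proof}
A \emph{group divisible design} has its points divided into groups. Its blocks cover each pair from different groups exactly once, and cover no other pair. With $s$ groups of size $w$ and blocks of size $s$, it is denoted by $TD(s,w)$. By \cite{CES}, there is an absolute integer $C_3$ such that a $TD(s,w)$ exists whenever $s\ge2$ and $w\ge s^{C_3}$.

By Linnik's theorem \cite{Li}, there is a prime $s\equiv1\pmod{2k(k-1)}$ with $s\le k^{O(1)}$. Put $w=(s-1)s^{C_3}$. There are group divisible designs with blocks of size $s$ and with either $s$ or $s+1$ groups of size $w$. The first is a $TD(s,w)$. For the second, delete a point from the affine plane of order $s$ and take the lines through it as groups. Then replace each point by $s^{C_3}$ copies and each remaining line by a $TD(s,s^{C_3})$.

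Let $h$ be the largest integer with $h\equiv n\pmod w$ and $(ws+1)h\le n$. Then $n=wsh+wu+h$ with $0\le u\le ws$. If $C_2$ is large, $h$ exceeds both $ws$ and $(w+1)^{C_3}$.

Take a $TD(s+1,h)$ and shrink one group to $u$ points. Replace each point by $w$ copies and each block by one of the two designs above. The result has blocks of size $s$, with $s$ groups of size $wh$ and one group of size $wu$.

Add a set $H$ of $h$ new points. On the union of $H$ with each of the first $s$ groups, place a $TD(w+1,h)$ having $H$ as a group, and take its blocks and its other groups. Finally, take the union of $H$ with the last group. The sizes used are $s$, $w+1$, $h$ and $wu+h$, as required.
\end{proof}

\end{document}
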